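# Rawlsian Fairness in Online Bipartite Matching: Beyond Contention Resolution and Linear Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

An online matching platform has to balance its own profit against fairness to both sides of its market. Esmaeili et al. gave simultaneous competitive ratios $c\cdot(\alpha,\beta,\gamma)$ for these three objectives, where the weights $\alpha,\beta,\gamma$ sum to at most one. For i.i.d. arrivals with integral rates, probes that may fail, and patience limits on both sides, their constant is $c=1/(2\mathrm e)\approx0.184$. In the same model we obtain $c=0.59-2/\sqrt T$ over $T$ rounds. For large $T$ this exceeds $0.5802$, the value given by the best known contention resolution scheme and the most that the usual linear programs allow.

For time-varying arrivals with probes that always succeed, we improve their constant $1/2$ for all positive weights, reaching $7/12$ for balanced ones. In that setting our trade-off is optimal for group fairness whenever one objective carries at least $11/14$ of the weight.

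## 1 Introduction

Ridesharing and crowdsourcing platforms assign arriving requests to waiting workers. An assignment may be refused, and both workers and requesters leave after too many refusals. A platform that pursues only profit may serve some groups on either side poorly.

Nanda et al. [13] and Xu and Xu [15] traded profit against fairness for one side. Esmaeili et al. [7] treated the operator and both sides together. They proved ratios $\frac1{2\mathrm e}(\alpha,\beta,\gamma)$ for known i.i.d. (**KIID**) arrivals with integral rates. For known time-varying (**KAD**) arrivals without refusals, they proved $\frac12(\alpha,\beta,\gamma)$.

Each guarantee faces an obstacle. In the KIID setting, the rounding ideas of Derakhshan, Ghasemi and MacRury [6] raise the constant to $(19-67\mathrm e^{-3})/27\approx0.5802$, but no rounding of the usual LPs can go further. In the KAD setting, $1/2$ is already optimal for a single objective, so mixing single-objective guarantees cannot help.

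We pass both obstacles. For KIID arrivals with integral rates and arbitrary patience on both sides, we strengthen the LP and reach $0.59$ as $T\to\infty$. The algorithm skips some probes that are likely to succeed at the start of the horizon, and makes them up near the end using capacity left by other edges. For KAD arrivals without refusals, we pass an arrival that one objective cannot use to a second objective. This gives a nonlinear trade-off, which for group fairness is optimal on part of the weight range.

## 2 Related Work

Online matching with probes and patience was introduced by Bansal et al. [2]. With patience on the online side only, configuration LPs and simulated probes give $1-1/\mathrm e$ for KIID arrivals [3, 4]. We use both tools. Sumita et al. [14] obtain $0.432$ with offline patience and no sequential probing, and Brubach et al. [5] obtain $0.30$ with patience on both sides.

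The closest work is [6]. It gives a $0.5802$-approximation for the offline problem with two-sided patience, using a random-order contention resolution scheme that it shows to be tight. The same constant carries over to KIID arrivals as $T\to\infty$ (Section 5.1), so we treat it as the bound to beat.

Without failed probes, Yan [16] and Feng et al. [9] beat $1-1/\mathrm e$ by withholding edges early and giving them a second chance late, and Feldman and Molina [8] reach $0.70042$. We borrow the following:

- Yan's three-phase plan, and his way of bounding second chances by the probability that two vertices are both free;
- antipodal sampling, from [11, 12];
- the bound $1-1/\mathrm e$ on a single edge, from [10];
- the passage between Poisson and fixed horizons, from [8].

These algorithms do not handle two-sided patience, where one arrival can remove several offline vertices at once. The vertex that should release an arrival may then be present exactly when the vertex that needs it is present. Our yielding rule and constraint (4) below are designed for this model. Our KAD algorithms start from the standard $1/2$ rounding for prophet matching [1, 7].

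## 3 Online Model & Optimization Objectives

We use the model of [7]. A bipartite graph $(U,V,E)$ has offline vertices $U$ and online types $V$, and $E_u,E_v$ denote the edges at $u$ and $v$. In each round $t\in[T]$, type $v$ arrives with known probability $p_{v,t}$, independently of other rounds. This is the **KAD** setting.

In the **KIID** setting $p_{v,t}$ does not depend on $t$ and, as in [7], each rate $n_v=\sum_tp_{v,t}$ is a positive integer. After splitting types we may assume $n_v=1$ and $|V|=T$.

During its round, an arrival may be probed against distinct neighbors, one at a time. A probe of $e$ succeeds independently with probability $p_e$, in which case the endpoints are matched. An arrival of type $v$ leaves after $\Delta_v$ failures. An offline vertex $u$ leaves after $\Delta_u$ failures in total.

Each edge has utilities $w^O_e,w^U_e,w^V_e\ge0$. Let $z_{e,t}$ be the probability that $e$ is probed for the arrival of round $t$, and let $z_e=\sum_tz_{e,t}$.

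- **Operator's profit** is $\sum_ew^O_ep_ez_e$.
- **Rawlsian group fairness**, for groups $U(g)\subseteq U$ and $V(g)\subseteq V$, is
$$\min_g\frac{\sum_{u\in U(g)}\sum_{e\in E_u}w^U_ep_ez_e}{|U(g)|}\ \text{(offline)},\qquad \min_g\frac{\sum_{v\in V(g)}\sum_{e\in E_v}w^V_ep_ez_e}{\sum_{v\in V(g)}n_v}\ \text{(online)}.$$
- **Rawlsian individual fairness** is $\min_u\sum_{e\in E_u}w^U_ep_ez_e$ (offline) and $\min_t\sum_ew^V_ep_ez_{e,t}$ (online).

Every objective is nondecreasing and positively homogeneous in $z$. We write $\mathrm e$ for Euler's number and $\mathrm{Po}(\lambda)$ for a Poisson variable with mean $\lambda$.

## 4 Main Results

**Performance Criterion.** A *clairvoyant* policy sees all arrivals in advance and may probe in any order. It obeys the patience limits, keeps every success, and learns outcomes only by probing. An algorithm has ratios $(r_1,r_2,r_3)$ if, on every instance, its $i$-th objective is at least $r_i$ times the best clairvoyant value of that objective.

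**Theorem 4.1.** *Consider the KIID setting with integral rates, arbitrary $p_e$, and arbitrary patience on both sides. For all $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma\le1$, an online algorithm achieves ratios*
$$\Big(0.59-\frac2{\sqrt T}\Big)(\alpha,\beta,\gamma)$$
*for profit, offline group fairness and online group fairness.*

The next two theorems assume $p_e=1$ for all $e$, as the KAD and individual fairness guarantees of [7] do.

**Theorem 4.2.** *Consider the KAD setting with all $p_e=1$. Let $\alpha,\beta,\gamma\ge0$ sum to one, and let $m$ be the largest of them. For group or individual fairness, an online algorithm achieves ratios $\kappa(m)\,(\alpha,\beta,\gamma)$, where*
$$\kappa(m)=\min\Big\{\frac7{12},\ \frac{56}{89+14m},\ \frac1{1+m}\Big\}.$$

We have $\kappa(m)>1/2$ for all $m<1$. The minimum equals $7/12$ for $m\le1/2$, and $1/(1+m)$ for $m\ge11/14$.

**Theorem 4.3.** *In the KAD setting with all $p_e=1$ and group fairness, achievable ratios satisfy*
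$$r_1+r_2+r_3+\max_ir_i\le1\qquad\text{and}\qquad r_1+r_2+r_3\le s_0,$$
*where $s_0\approx0.6823$ solves $s_0^3+s_0=1$.*

In this setting Theorem 4.3 sharpens the bound $r_1+r_2+r_3\le1$ of [7]. It also shows that Theorem 4.2 is optimal for group fairness when $m\ge11/14$. We do not claim that $0.59$ or $7/12$ is optimal.

## 5 Algorithms and Theoretical Guarantees

Both algorithms round benchmark LPs and give a guarantee for every edge. Proofs are in the Appendix.

### 5.1 Group Fairness for the KIID Setting

**The benchmark.** A *list* for $v$ is a sequence of at most $\Delta_v$ distinct edges of $E_v$, possibly empty. A *walk* visits these edges in order. Each visit succeeds independently with probability $p_e$, and the walk stops at the first success or at the end of the list. Let $\mathcal P_v$ be the convex hull, over all lists, of the vectors of visit probabilities.

We maximize each of the three objectives, with $x$ in place of $z$, subject to
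$$(x_e)_{e\in E_v}\in\mathcal P_v\qquad\forall v,\tag{1}$$
$$\sum_{e\in E_u}p_ex_e\le1,\qquad\sum_{e\in E_u}x_e\le\Delta_u\qquad\forall u,\tag{2}$$
$$p_ex_e\le1-1/\mathrm e\qquad\forall e,\tag{3}$$
$$\sum_{e\in E_u}x_e\min\{1+4p_e,\,4\}\le\Delta_u+3\qquad\forall u.\tag{4}$$

**Lemma 5.1.** *If $z$ is the vector of expected probe counts of a clairvoyant policy, then $(1-1/T)z$ satisfies (1)–(4).*

Let $x^O,x^U,x^V$ be the three optimal solutions, and fix the feasible point $x=\alpha x^O+\beta x^U+\gamma x^V$. For each $v$, fix a distribution over lists that visits each $e\in E_v$ with probability $x_e$.

We first work in the *Poisson model*, where each type arrives at rate one during $[0,1]$. For an offline vertex $u$ put
$$P_u=\sum_{e\in E_u}p_ex_e,\qquad X_u=\sum_{e\in E_u}x_e,\qquad \xi_u=1-P_u,\qquad\zeta_u=\Delta_u-X_u,$$
$$s_u(t)=\mathrm e^{-P_ut}\Pr[\mathrm{Po}((X_u-P_u)t)<\Delta_u],\qquad I_u=\int_0^1s_u(t)\,dt.$$

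**The barrier.** Suppose every arrival performs a walk, probing present vertices and simulating visits to absent ones. Then $u$ is present at time $t$ with probability $s_u(t)$, and $e\in E_u$ is probed $I_ux_e$ times in expectation. The smallest value of $I_u$ is $(19-67\mathrm e^{-3})/27$, attained at $P_u=1$ and $X_u=\Delta_u=3$.

No algorithm does better against (1)–(2) alone, or against the LP of [7]. Take one offline vertex of patience $3$, adjacent to three types with $p_e=1/3$ and unit utilities. Both LPs have value $1$. Probing whenever possible is optimal, and earns exactly this constant.

**Critical vertices.** Call $u$ *critical* if $I_u-0.042\,\xi_u<0.59$. Only these vertices need help.

**Lemma 5.2.** *If $u$ is critical, then $2\le\Delta_u\le7$, $P_u>0.8$, and*
$$I_u\ge0.5801+0.016\,\zeta_u+0.1\,\xi_u.$$

We next choose the part $y_e$ of $x_e$ that will be postponed. At a noncritical vertex, set $y_e=0$. At a critical vertex $u$, start from
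$$\bar y_e=\min\{(2p_e-1)^+x_e,\ 1-x_e\}.$$
If these sum to more than $2/\mathrm e$ over $E_u$, scale them down to sum to $2/\mathrm e$. Call the result $y_e$, and write
$$Y_u=\sum_{e\in E_u}y_e,\qquad Q_u=\sum_{e\in E_u}p_ey_e.$$

The *ending* of a walk is its list together with the position at which it stops.

**Lemma 5.3.**

(a) *Each ending for $v$ can be assigned a random substitute, which is either nothing or an edge of $E_v$ that the walk has not visited, so that $e$ is the substitute of a random walk with probability exactly $y_e$.*

(b) *Every critical $u$ satisfies $2Q_u-Y_u\ge2/\mathrm e-\zeta_u-4\xi_u$.*

**The algorithm.** Set
$$t_0=0.0367,\qquad t_1=0.63,\qquad\theta=0.1135.$$
A visit is either a real probe or a simulation by an independent coin of bias $p_e$. Some early visits are *deferred*, and a successful visit is *counted* unless it was deferred.

A vertex $u$ is *live* if it has had no counted success and fewer than $\Delta_u$ failed visits, real or simulated. It is *safe* if it is live and has not yet received an *offer* (step 2 below). We treat the empty list as one visit to a dummy vertex that is never live.

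> **Algorithm 1** (type $v$ arrives at time $t$)
>
> 1. Draw a list and walk along it. At each visit, say to $e'=(u',v)$:
>    - If $t\le t_0$, defer the visit with probability $y_{e'}/x_{e'}$.
>    - If $t>t_1$, draw a substitute as if the walk ended here. If the substitute is an edge $e=(u,v)$, decide by rule (5) whether the visit *yields*.
>    - If $u'$ is safe and the visit is neither deferred nor yielding, probe $e'$. Otherwise simulate the visit.
> 2. If the last visit yielded, with substitute $e=(u,v)$, then $u$ receives an offer. Probe $e$ if this is the first offer to $u$. This probe is not a visit.

Real and simulated visits have the same law. The walks and deferrals are therefore independent marks on the arrival process, and they alone determine which vertices are live. The next lemma uses the fact that a walk has at most one success.

**Lemma 5.4.** *Let $u$ be critical, $u'\ne u$, and $t\in[t_1,1]$. At time $t$,*
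$$\Pr[u\text{ is live}]\ge\theta,\qquad\Pr[u\text{ is live and }u'\text{ has a counted success}]\ge\theta P_{u'}.$$

We can thus use the state just before the arrival and a fresh coin so that, given the list, the position and the substitute,
$$\text{a yield implies that }u\text{ is live},\qquad\Pr[\text{yield}]=\theta,\qquad\Pr[\text{yield and }u'\text{ is live}]\le\theta\xi_{u'}.\tag{5}$$
To do so, place as much of the probability $\theta$ as possible on the second event of Lemma 5.4, and the rest on the remainder of the first event. For the dummy vertex, use only the first event. The probabilities needed are explicit Poisson expressions.

**Lemma 5.5.** *In the Poisson model, Algorithm 1 respects all matching and patience constraints, and probes each edge $e$ at least $0.59\,x_e$ times in expectation.*

Theorem 4.1 follows by embedding the $T$ rounds in the Poisson model.

### 5.2 Group and Individual Fairness for the KAD Setting

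Now let all $p_e=1$. The vector $z$ of any clairvoyant policy satisfies
$$x_{e,t}\ge0,\qquad\sum_{e\in E_v}x_{e,t}\le p_{v,t},\qquad\sum_t\sum_{e\in E_u}x_{e,t}\le1.\tag{6}$$
We round two solutions $x,x'$ of (6) at once.

> **Algorithm 2** (type $v$ arrives in round $t$)
>
> 1. Independently draw $e\in E_v$ with probability $x_{e,t}/p_{v,t}$ and $e'\in E_v$ with probability $x'_{e',t}/p_{v,t}$. Either draw may be empty. If $e'=e$, make $e'$ empty.
> 2. Order the two draws. In version A, $e$ comes first. In version B, the order is uniformly random.
> 3. If the first edge has a free offline endpoint, match it with a prescribed probability. If no match was made, do the same with the second edge.

The probabilities are given in the proof of Lemma 5.6. They depend on the probabilities that one or two given vertices are free. The instance determines these round by round, and we make no claim about the time needed to compute them.

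**Lemma 5.6.** *Algorithm 2 achieves $z_{e,t}\ge\max\{ax_{e,t},\,bx'_{e,t}\}$ for all $e$ and $t$ in each of these cases:*

- *version A, with $11/25\le a\le1/2$ and $b=1-2a$;*
- *version B, with $a=b=7/24$.*

Theorem 4.2 follows by choosing the version and the two solutions at random before the first round.

## Appendix A: Proofs

### A.1 Proofs for Section 5.1

We drop the subscript $u$ when the vertex is clear. For patience $\Delta$, write $k=\Delta-1$ and $K(\lambda)=\sum_{j=0}^k\lambda^j/j!$. The function $K$ is convex on $[0,\infty)$, and $s(t)=\mathrm e^{-Xt}K((X-P)t)$.

Define
$$L_\Delta(F)=\int_0^1\mathrm e^{-t}\Pr[\mathrm{Po}(Ft)\ge\Delta]\,dt,\qquad h_\Delta=\mathrm e^{-\Delta}\big(K(k)-K(k-1)\big).$$
Integration by parts gives
$$L_\Delta(F)=\Big(\frac F{F+1}\Big)^{\Delta}\Pr[\mathrm{Po}(F+1)\ge\Delta]-\mathrm e^{-1}\Pr[\mathrm{Po}(F)\ge\Delta].$$
Evaluating these formulas gives the following bounds.

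| $\Delta$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $L_\Delta(\Delta-1)\le$ | 0.0513 | 0.0520 | 0.0495 | 0.0469 | 0.0444 | 0.0423 |
| $h_\Delta\ge$ | 0.135 | 0.124 | 0.122 | 0.120 | 0.120 | 0.119 |

For $\Delta=8,\dots,16$, the values of $L_\Delta(\Delta-1)$ to four places are
$$0.0403,\ 0.0387,\ 0.0372,\ 0.0359,\ 0.0347,\ 0.0337,\ 0.0327,\ 0.0318,\ 0.0310.$$

For larger $\Delta$, note that $L_\Delta(\Delta)=\mathbb E(\mathrm e^{-\bar G}-\mathrm e^{-1})^+$, where $\bar G$ is the mean of $\Delta$ independent unit exponentials. A mean of $\Delta+1$ variables is the average of its leave-one-out means. The function inside the expectation is convex, so Jensen's inequality shows that $L_\Delta(\Delta)$ is nonincreasing in $\Delta$. Since $L_\Delta$ is increasing and $L_{17}(17)\approx0.0407$, we conclude that
$$L_\Delta(\Delta-1)<0.041\qquad\text{for all }\Delta\ge8.\tag{7}$$

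**Proof of Lemma 5.1.** Condition on type $v$ arriving in round $t$. Fix the other arrivals, the policy's coins, and the outcomes of all edges not incident to this arrival. Consider the list of edges that the policy probes at this arrival if all of them fail. In the actual execution it follows that list until the first success. So the conditional probe probabilities lie in $\mathcal P_v$, and averaging over $t$ gives (1).

The outcome of a probe is independent of the decision to make it. Hence $p_ez_e$ is the probability that $u$ is matched along $e=(u,v)$. Since $u$ is matched at most once and probed at most $\Delta_u$ times, (2) holds.

For (4), charge $4$ to the $\Delta_u$-th probe of $u$. Charge each earlier probe $1$, plus $4$ if it succeeds. The total charge never exceeds $(\Delta_u-1)+4$. A probe of $e$ has expected charge at least $\min\{1+4p_e,4\}$, which proves (4).

These constraints survive scaling down. Finally, a match along $e$ requires $v$ to arrive, so
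$$p_ez_e\le1-(1-1/T)^T\le1-(1-1/T)/\mathrm e\le(1-1/\mathrm e)(1+1/T).$$
Multiplying by $1-1/T$ gives (3). ∎

**Proof of Lemma 5.2.** If $X\le1$, then $s(t)\ge\mathrm e^{-t}$ and $I\ge1-1/\mathrm e>0.59+0.042$. So a critical vertex has $X>1$, and therefore $\Delta\ge2$.

Put $F=X-1=k-\zeta$. By convexity of $K$,
$$s(t)\ge\mathrm e^{-Xt}\big(K(Ft)+\xi tK'(Ft)\big)=\mathrm e^{-t}\big(\Pr[\mathrm{Po}(Ft)\le k]+\xi t\Pr[\mathrm{Po}(Ft)<k]\big).$$
Markov's inequality gives $\Pr[\mathrm{Po}(Ft)<k]\ge1-t$. Also $\int_0^1t(1-t)\mathrm e^{-t}dt=3/\mathrm e-1>0.1$. Therefore
$$I\ge1-1/\mathrm e-L_\Delta(F)+0.1\,\xi.\tag{8}$$
Criticality now forces $L_\Delta(F)>0.042$. By (7), $\Delta\le7$.

Let $\Phi(\lambda)=\Pr[\mathrm{Po}(\lambda)\ge\Delta]$, so that $\Phi'(\lambda)=\Pr[\mathrm{Po}(\lambda)=k]$. For $0<f\le k\le6$ and $0<t\le1$,
$$\frac{\Phi(ft)}{\Phi'(ft)}=\sum_{i\ge1}\frac{(ft)^i}{(k+1)\cdots(k+i)}\le t\sum_{i\ge1}\frac{6^i}{7\cdots(6+i)}<2.5\,t.$$
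For $f\in[F,k]$ it follows that
$$L_\Delta'(f)=\int_0^1\mathrm e^{-t}\,t\,\Phi'(ft)\,dt\ge0.4\,L_\Delta(f)>0.016.$$
Thus $L_\Delta(F)\le L_\Delta(k)-0.016\,\zeta\le0.0520-0.016\,\zeta$, and (8) gives the stated bound on $I$. Combining that bound with criticality gives $0.058\,\xi<0.0099$, so $P>0.8$. ∎

**Proof of Lemma 5.3.** (a) Let $\tau_e$ be the probability that $e$ is the last edge visited. Then $p_ex_e\le\tau_e\le x_e$.

Represent the endings by arcs of a circle of length one, with lengths equal to their probabilities. Keep endings with the same last edge adjacent. Given an ending, choose a uniform point of its arc, and propose the last edge of the ending at the antipodal point (nothing, if that ending is the empty list).

With probability $\min\{\tau_e,1-\tau_e\}$, edge $e$ is proposed by a walk whose last edge is not $e$. A walk visits $e$ without ending there with probability $x_e-\tau_e$. After we discard proposals of visited edges, $e$ is therefore still proposed with probability at least
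$$\big(\min\{2\tau_e-x_e,\ 1-x_e\}\big)^+\ge\bar y_e\ge y_e.$$
Discarding further proposals at random gives exactly $y_e$.

(b) Let $\psi(p)=\min\{p,3(1-p)\}$ and $R=\sum_{e\in E_u}x_e\psi(p_e)$. Since $\min\{1+4p,4\}=1+3p+\psi(p)$, constraint (4) says that $R\le\zeta+3\xi$. It suffices to show $2Q-Y\ge2/\mathrm e-\xi-R$.

Suppose first that the $\bar y_e$ were scaled down, so that $Y=2/\mathrm e$. If $y_e>0$, then $p_e>1/2$ and $y_e\le p_ex_e$, so $2(1-p_e)y_e\le x_e\psi(p_e)$. Hence
$$2Q-Y=Y-2\sum_e(1-p_e)y_e\ge2/\mathrm e-R.$$

Otherwise $y=\bar y$. We claim that each edge satisfies
$$px-(2p-1)y\le(2px-1)^++x\psi(p).\tag{9}$$
The left side is at most $px$, which proves (9) when $\psi(p)=p$. So assume $p>3/4$. There are two cases.

- If $y=(2p-1)x$, the left side is $x(1-p)(4p-1)\le3x(1-p)$.
- If $y=1-x\le(2p-1)x$, then $x\ge1/2$. The left side is $(2px-1)+(1-p)(2-x)$, and $2-x\le3x$.

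This proves (9). By (2), at most one edge at $u$ has $p_ex_e>1/2$. By (3), it follows that $\sum_e(2p_ex_e-1)^+\le1-2/\mathrm e$. Summing (9) gives $2Q-Y\ge P-(1-2/\mathrm e)-R$, as required. ∎

**Proof of Lemma 5.4.** The counted successes and the failed visits at $u$ form independent Poisson processes. The probability that $u$ is live at time $t$ is therefore
$$\tilde s(t)=\mathrm e^{Q\min\{t,t_0\}}s(t).\tag{10}$$
By the first display in the proof of Lemma 5.2, this is at least $\mathrm e^{-1}\Pr[\mathrm{Po}(k)\le k]\ge h_\Delta>\theta$. This is the first claim.

For the second, let $N$ be the number of failed visits at $u$ by time $t$. Let $M$ be the number of counted successes at $u'$ by time $t$. The mean $\mu=P_{u'}t-Q_{u'}t_0$ of $M$ satisfies
$$P_{u'}(t-t_0)\le\mu\le t.$$
A walk that succeeds at $u$ contributes to neither $N$ nor $M$. So the required probability is at least $\mathrm e^{-Pt}\Pr[N\le k,\ M\ge1]$.

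Add an independent Poisson variable to $N$ to raise its mean to $\lambda=(\Delta-P)t$. This can only decrease the probability, and $\lambda\ge kt\ge\mu$. Let $\nu\le\mu$ be the mean number of walks that contribute to both $N$ and $M$. Then
$$\Pr[N\le k,\ M\ge1]=\Pr[\mathrm{Po}(\lambda)\le k]-\mathrm e^{-\mu}\Pr[\mathrm{Po}(\lambda-\nu)\le k]\ge\mathrm e^{-\lambda}\big(K(\lambda)-K(\lambda-\mu)\big).$$

By convexity, the slope of $K$ over $[\lambda-\mu,\lambda]$ is at least its slope over $[(k-1)t,kt]$. The required probability is thus at least $\mu h(t)$, where
$$h(t)=\mathrm e^{-\Delta t}\,\frac{K(kt)-K((k-1)t)}t=\int_0^1\mathrm e^{-(1+r)t}\Pr[\mathrm{Po}((k-r)t)<k]\,dr.$$
Note that $h(1)=h_\Delta$ and
$$h(t)\ge\int_0^1\mathrm e^{(1+r)(1-t)}\cdot\Pr[\mathrm{Po}(k-r)<k]\cdot\mathrm e^{-(1+r)}\,dr.$$
The first two factors increase with $r$. Apply Chebyshev's association inequality, and then Jensen's inequality, to the density on $[0,1]$ proportional to $\mathrm e^{-r}$. Its mean is $(\mathrm e-2)/(\mathrm e-1)>0.4$, so
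$$h(t)\ge h_\Delta\,\mathrm e^{1.4(1-t)}.$$

The function $(t-t_0)\mathrm e^{1.4(1-t)}$ is log-concave on $[t_1,1]$ and exceeds $0.96$ at both endpoints. Hence
$$\mu h(t)\ge0.96\cdot0.119\,P_{u'}\ge\theta P_{u'}.\qquad∎$$

**Proof of Lemma 5.5.** *Feasibility.* An offline vertex is probed only if it was safe when the arrival came. All its earlier real probes were then visits that were not deferred, so it is unmatched and has patience left.

If step 2 makes a probe, then the last visit was simulated and all earlier visits failed. So the arrival is unmatched and has used at most $\Delta_v-1$ probes. The walk did not visit the substitute, so no edge is probed twice for one arrival.

*Loss from yielding.* By (5), yielding costs an edge $e\in E_u$ at most
$$x_e\,\theta(1-t_1)\,\xi_u\le0.042\,\xi_ux_e$$
probes in expectation. A noncritical vertex has no deferrals and no offers. Each of its edges is therefore probed at least $(I_u-0.042\,\xi_u)x_e\ge0.59\,x_e$ times in expectation.

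*Loss from offers.* Now let $u$ be critical. Let $B(t)$ be the probability that $u$ is live but not safe at time $t$. By Lemma 5.3(a) and (5), offers along $e$ occur at expected rate $\theta y_e$ on $(t_1,1]$. After an offer at time $t'$, the vertex stays live until time $t$ with probability at most $\mathrm e^{-P(t-t')}$. Since $P>0.8$,
$$\int_{t_1}^1B(t)\,dt\le\theta Y\int_0^{0.37}\frac{1-\mathrm e^{-0.8r}}{0.8}\,dr\le0.0071\,Y.$$

*Counting probes.* Deferral costs $e\in E_u$ at most $y_et_0$ probes. An offer at time $t$ requires $u$ to be live, so first offers along $e$ occur at expected rate at least $y_e(\theta-B(t))$. The expected number of probes of $e$ is thus at least
$$x_e\Big[\int_0^1\tilde s(t)\,dt-0.0071\,Y-0.042\,\xi\Big]+y_e\Big[\theta(1-t_1)-0.0071\,Y-t_0\Big].\tag{11}$$

Since $Y\le2/\mathrm e$, the second bracket is at least $0.04199-0.00523-0.0367>0$.

For the first bracket, (10), $s\le1$ and $I\ge0.5801$ give
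$$\int_0^1\tilde s(t)\,dt\ge I+Q\int_0^1\min\{t,t_0\}\,s(t)\,dt\ge I+Q\Big(t_0I-\frac{t_0^2}2\Big)\ge I+0.0206\,Q.$$
Since $Y\ge Q$, we have $0.0206\,Q-0.0071\,Y\ge0.0135\,(2Q-Y)$. By Lemmas 5.2 and 5.3(b), the first bracket is at least
$$0.5801+0.016\,\zeta+0.1\,\xi+0.0135\Big(\frac2{\mathrm e}-\zeta-4\xi\Big)-0.042\,\xi\ \ge\ 0.5801+\frac{0.027}{\mathrm e}\ >\ 0.59.\qquad∎$$

**Proof of Theorem 4.1.** Before the first round, sample a Poisson process of rate $T$ on $[0,1]$, and let $N$ be its number of points.

- If $N\le T$, assign the first $N$ real arrivals to these points and reject the rest.
- If $N>T$, assign the real arrivals, in order, to a uniformly random set of $T$ points. Fill the other points with fictitious arrivals of uniformly random types, and simulate their probes.

Run Algorithm 1, treating fictitious arrivals as real. The execution has the law of the Poisson model, and its real probes are feasible. Given $N$, it is independent of which points are fictitious.

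A probe of $e$ requires a walk that visits $e$ or has substitute $e$. Given $N$, the expected number of such walks is at most $(x_e+y_e)N/T\le2x_eN/T$. The expected number of fictitious probes of $e$ is therefore at most
$$\frac{2x_e\,\mathbb E(N-T)^+}T=\frac{x_e\,\mathbb E|N-T|}T\le\frac{x_e}{\sqrt T}.$$

By Lemma 5.5, $z_e\ge(0.59-T^{-1/2})x_e$ for every edge. The vector $x$ dominates each of $\alpha x^O$, $\beta x^U$ and $\gamma x^V$. By Lemma 5.1, each LP optimum is at least $1-1/T$ times its clairvoyant benchmark. The theorem follows because $(1-1/T)(0.59-T^{-1/2})\ge0.59-2T^{-1/2}$. ∎

### A.2 Proofs for Section 5.2

**Proof of Lemma 5.6.** Let $\rho_{u,t}$ be the probability that $u$ is free at the start of round $t$. We will choose positive numbers $\sigma_{u,t}$, with $\sigma_{u,1}=1$, that have the following property: given any history in which $u$ is free, it is matched in round $t$ with probability at least $1-\sigma_{u,t+1}/\sigma_{u,t}$.

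A round makes at most one match, and $1-p-q\le(1-p)(1-q)$ for $p,q\ge0$. The property therefore implies, for $u\ne u'$,
$$\Pr[u\text{ and }u'\text{ are both free at the start of round }t]\le\sigma_{u,t}\,\sigma_{u',t}.\tag{12}$$

We argue by induction on $t$ and omit $t$ from the subscripts. Condition on the ordered draws of round $t$, which are independent of the past. Let $u$ and $u'$ be the offline endpoints of the first and second edges. Let $\eta$ be the probability that $u'$ is free and the first edge is not matched. If the first draw is empty, then $\eta=\rho_{u'}$, and the lower bounds on $\eta$ below still hold.

*Version A.* Set
$$\sigma_u=1-a\sum_{t'<t}\sum_{e\in E_u}x_{e,t'}\ge1-a.$$
Use probability $a/\rho_u$ for the first edge and $b/\eta$ for the second. If these are valid probabilities, the two edges are matched with probabilities exactly $a$ and $b$. Validity in the earlier rounds thus gives
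$$a=1-a-b\le\sigma_u-b\le\rho_u\le\sigma_u$$
for every $u$. In particular $a/\rho_u\le1$. The property of $\sigma$ holds because $a/\rho_u\ge a/\sigma_u$. Moreover,
$$\frac{a\sigma_u}{\rho_u}\le\frac{a\sigma_u}{\sigma_u-b}\le\frac{a(1-a)}{1-a-b}=1-a.$$
By (12),
$$\eta\ge\rho_{u'}-(1-a)\sigma_{u'}\ge a\sigma_{u'}-b\ge a(1-a)-b\ge b.$$
The last step is $5a-a^2\ge2$, which holds on $[11/25,1/2]$. So round $t$ is valid. An edge drawn twice is matched with probability $a\ge b$, and the guarantee follows.

*Version B.* Let $\ell_u\le1$ be half the expected number of earlier rounds in which an edge at $u$ was drawn. Set $\sigma_u=1-\ell_u/2$. Use probability $1/(2\sigma_u)\le1$ for the first edge. A drawn edge comes first with probability $1/2$, so the property of $\sigma$ holds. For the second edge use probability
$$\frac1\eta\Big(\frac7{12}-\frac{\rho_{u'}}{2\sigma_{u'}}\Big).\tag{13}$$

If (13) is valid, then averaging over the two orders shows that each drawn edge is matched with probability exactly $7/24$. Validity in the earlier rounds thus gives $\rho_u=1-\frac7{12}\ell_u$ for every $u$. It follows that $\rho_{u'}/(2\sigma_{u'})\in[5/12,1/2]$, so the parenthesis in (13) lies in $[1/12,1/6]$. By (12),
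$$\eta\ge\rho_{u'}-\frac{\sigma_{u'}}2=\frac12-\frac{\ell_{u'}}3\ge\frac16.$$
So round $t$ is valid. An edge $e$ is drawn in round $t$ with probability at least $\max\{x_{e,t},x'_{e,t}\}$, which gives the guarantee. ∎

**Proof of Theorem 4.2.** Let $x^1,x^2,x^3$ maximize the three objectives over (6), and call their weights $\alpha_1,\alpha_2,\alpha_3$. It suffices to achieve $z\ge\kappa(m)\,\alpha_ix^i$ for each $i$.

Suppose $m\le1/2$. Omit one objective, choosing $i$ with probability $1-2\alpha_i$, and run version B on the other two. Objective $i$ is kept with probability $2\alpha_i$, so $z\ge\frac7{12}\alpha_ix^i$.

Suppose $m=\alpha_1\ge1/2$. Take $x=x^1$ and $x'=(\alpha_2x^2+\alpha_3x^3)/(1-m)$, with $x'=0$ if $m=1$. We need the guarantee of Lemma 5.6 for $(a,b)=\kappa(m)\,(m,1-m)$.

- If $m\ge11/14$, then $a=m/(1+m)\ge11/25$ and $b=1-2a$. Version A applies.
- If $m\le11/14$, then $(a,b)$ lies on the segment of the line $103a+89b=56$ between $(7/24,7/24)$ and $(11/25,3/25)$. A random choice between the two versions attains it. ∎

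### A.3 Proof of Theorem 4.3

Both instances have one group on each side, so each objective is a fixed multiple of a total utility. We work with these totals. Unassigned arrival probability goes to an isolated type.

*First bound.* By symmetry, assume that $r_1$ is the largest ratio. There is one offline vertex. In round $i\in\{1,2,3\}$, a neighbor arrives with certainty. It is worth $1$ to objective $i$ and nothing to the others. In round $4$, with probability $\varepsilon$, a neighbor arrives that is worth $1/\varepsilon$ to objective $1$ only.

The benchmarks are $2-\varepsilon$, $1$ and $1$. Whichever round an online algorithm saves the vertex for, its three expected totals sum to at most $1$. Hence $(2-\varepsilon)r_1+r_2+r_3\le1$. Let $\varepsilon\to0$.

*Second bound.* There are $n$ offline vertices. Put $\lambda=1/(3s_0^2)$. The first $3n$ rounds contain one certain arrival for each pair $(u,i)$. It is adjacent only to $u$ and is worth $1$ to objective $i$ only.

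In the last round, with probability $\varepsilon$, a type arrives that is adjacent to a uniformly random ordered triple of distinct vertices. Its $i$-th edge is worth $\lambda n/\varepsilon$ to objective $i$ only. Each benchmark is at least $(1+\lambda)n-1$.

Suppose an online algorithm matches $D$ vertices before the last round. Conditionally on this, its three totals sum in expectation to at most
$$D+\lambda n\Big(1-\binom D3\Big/\binom n3\Big).$$
Letting $n\to\infty$ gives
$$r_1+r_2+r_3\le\max_{0\le d\le1}\frac{d+\lambda(1-d^3)}{1+\lambda}.$$
This concave function is maximized at $d=s_0$, where it equals $s_0$. ∎
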